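# Exact Worst-Case Bounds for Sum-Up Rounding When the Admissible Modes Change a Given Number of Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kirches, Lenders, and Manns showed that sum-up rounding (SUR) of a relaxed control with $M$ modes has a worst-case integrated error of $H_M-1$ mesh sizes, where $H_M$ is the harmonic number. They also showed that the worst case grows to order $M$ when constraints restrict the modes admissible on each interval. We determine the worst case on arbitrary grids under the assumption that the admissible set changes at most $K-1$ times and has at most $r$ elements. For every convex and permutation invariant error measure, it equals the value of a finite maximization over $K$ explicit affine maps, and no deterministic causal rounding rule does better. In the maximum norm, the value exceeds $H_r-1$ by $\min\{K-1,\,K^{1/3}\Lambda^{2/3},\,M\}$, up to absolute factors and an additive constant, where $\Lambda=\ln(e+\min\{r,MK^{-1/3}\})$. As a consequence, every feasible relaxed control can be rounded causally, on all sufficiently fine grids, with a prescribed constraint tolerance along the relaxed trajectory and an error of at most $H_M-1+C$ mesh sizes. Here $C$ depends only on the horizon, the tolerance, and a modulus of continuity of the constraint residuals.

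**Key words.** Mixed-Integer Optimal Control, Sum-Up Rounding, Vanishing Constraints, Majorization, Online Algorithms

**AMS subject classifications.** 49M25, 68W27, 90C11, 93C30

## 1. Introduction

We study the rounding step in the approximate solution of optimal control problems of the form

$$
\text{(MIOCP)}\qquad
\begin{cases}
\min\limits_{x,\omega}\ \Phi(x(T))\\
\text{s.t. }\ \dot x(t)=\sum_{i=1}^M\omega_i(t)f_i(x(t)),\quad x(0)=x^0,\\
\phantom{\text{s.t. }}\ 0\le\omega_i(t)\,C_i(x(t)),\quad 1\le i\le M,\\
\phantom{\text{s.t. }}\ \omega(t)\in\{e_1,\dots,e_M\},
\end{cases}
$$

with conditions imposed for almost all $t\in[0,T]$. The control $\omega$ selects one of $M$ modes. Mode $i$ may be used only where the continuous, possibly vector-valued function $C_i$ is nonnegative. A standard approach solves the relaxation in which $\omega$ is replaced by a control $\alpha$ with values in the unit simplex, and then rounds $\alpha$ on a grid of mesh size $\bar\Delta$. Under Lipschitz assumptions, the errors in state and objective are bounded by multiples of

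$$
\sup_{t\in[0,T]}\Big\|\int_0^t(\alpha-\omega)\,ds\Big\|_\infty, \tag{1.1}
$$

see [7, 14].

For sum-up rounding, Kirches, Lenders, and Manns bound (1.1) by $(H_M-1)\bar\Delta$ if all modes are always admissible [7, Thm. 7.1]. They bound it by $(M+1)\bar\Delta$ if only the modes used by $\alpha$ on the current interval are admissible [7, Thm. 8.3]. The first bound is attained, and the second has the correct order. An asymptotically tight constant for the second is given in [11].

The same rounding task is known as the chairman assignment or carpool problem. On equidistant grids, the greedy rule is an optimal online rule in both situations above, with constants $H_M-1$ and $(M-1)/2$, see [1, 5]. Bansal, Prabhu, Singla, and Sundaram [3] recently proved a bound of order $\min\{N^{1/3},M\}$ for $N$ weighted requests with two admissible choices each. Smaller errors are possible by randomization [9], or if the entire relaxed control is known in advance. In the latter case, the error $\bar\Delta$ can be achieved with constraints on equidistant grids [4, 15], and without constraints on arbitrary grids [10]. Our subject is SUR itself and its deterministic competitors that do not look ahead.

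In the known examples with error of order $M$, the admissible set changes from one interval to the next. In a control problem, the constraints evolve on the time scale of the state, and refining the grid does not make them evolve faster. We therefore count the *arcs*, that is, the maximal runs of intervals with the same admissible set. An arc may contain arbitrarily many intervals, so bounds in terms of $N$ do not capture this situation.

Closest in method is the work of Kuszmaul and Narayanan [8] on the variable-processor cup game. They prove that the greedy strategy is optimal in that game. They also show that the backlog of $n$ cups after $t$ rounds has order $t^{1/3}\log^{2/3}(n^3/t+1)$ for $\log n<t\le n^3$. A function of the same shape appears below. However, a round of their game moves each coordinate by at most one, whereas an arc has unbounded duration and can create a logarithmic error by itself. Reduction by majorization, the comparison of two potentials, and a lower bound built in stages all occur in [8]. A comparison of two potentials was used earlier for the overhang problem [13]. The exact description of an arc and the backward argument of Section 4 are, to our knowledge, new.

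**Contributions.** We replace the two bounds of [7] by one bound that is exact for every number $K$ of arcs and every limit $r$ on the size of the admissible sets.

- *Exact worst case:* In Section 3 we express the worst case of SUR as a finite maximum, for every convex and permutation invariant error measure. No deterministic causal rule has a smaller worst case.
- *Size of the bound:* In Sections 4 and 5 we determine the order of the excess over $H_r-1$ in the maximum norm, up to an additive constant. In particular, (1.1) is at most $(H_M-1+(K-1))\bar\Delta$, and an error of order $M\bar\Delta$ requires of the order of $M^3$ arcs.
- *Arbitrary relaxed controls:* In Section 6 we use a fixed feasibility tolerance to make the number of arcs independent of the grid. This gives a bound logarithmic in $M$ without any regularity assumption on $\alpha$.

Section 7 summarizes the results and lists open questions.

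**Notation.** We write $[M]=\{1,\dots,M\}$, $H_m=\sum_{l=1}^m1/l$, and $H_0=0$. We often use $H_m-H_k\le\ln(m/k)$ for $1\le k\le m$. For a vector $\phi$, let $\phi(S)=\sum_{i\in S}\phi_i$, and let $s_k(\phi)$ be the sum of its $k$ largest entries.

We write $\phi\prec\chi$ if both vectors have the same total and $s_k(\phi)\le s_k(\chi)$ for all $k$. Equivalently, $\phi$ is a convex combination of permutations of $\chi$, see [12]. Hence $\phi\prec\chi$ implies $\Psi(\phi)\le\Psi(\chi)$ for every convex $\Psi$ that is *symmetric*, meaning permutation invariant. If two vectors agree outside a set $F$, it suffices to verify $\prec$ for their restrictions to $F$.

## 2. The Discretized Problem

Let $0=t_0<\dots<t_N=T$ be a grid with mesh size $\bar\Delta$. Put $d_j=(t_j-t_{j-1})/\bar\Delta$, and let $\alpha_j$ be the mean of $\alpha$ on $(t_{j-1},t_j)$. On each interval we are given a set $F_j\subseteq[M]$ of *admissible modes* that contains the support of $\alpha_j$.

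A rounding selects $i_j\in F_j$ and sets $\omega=e_{i_j}$ on the interval. The scaled control deviations $\phi_j=\bar\Delta^{-1}\int_0^{t_j}(\alpha-\omega)\,ds$ satisfy

$$
\phi_0=0,\qquad \phi_j=\phi_{j-1}+d_j(\alpha_j-e_{i_j}), \tag{2.1}
$$

and their entries sum to zero. Each component of $\int_0^t(\alpha-\omega)\,ds$ is monotone on each grid interval. Thus (1.1) equals $\bar\Delta\max_j\|\phi_j\|_\infty$.

**Definition 2.1 (Sum-Up Rounding).** *The rule SUR selects*

$$
i_j\in\operatorname*{argmax}_{i\in F_j}\ (\phi_{j-1}+d_j\alpha_j)_i ,
$$

*with any resolution of ties.*

For $F_j=[M]$ this is the rule SUR-SOS of [7]. For $F_j=\operatorname{supp}\alpha_j$ it is their rule SUR-SOS-VC.

**Definition 2.2 (Instances, Arcs, Causal Rules).** *An instance is a finite sequence of triples $(d_j,F_j,\alpha_j)$, where $0<d_j\le1$ and $\alpha_j$ is a probability vector supported in $F_j$. An arc is a maximal run of consecutive indices with the same set $F_j$. For integers $K\ge1$ and $2\le r\le M$, the class $\mathcal I(M,K,r)$ consists of the instances with at most $K$ arcs and $|F_j|\le r$ for all $j$.*

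*A rounding rule is causal if $i_j\in F_j$ is a deterministic function of $M,K,r$, the grid, and the data $(F_l,\alpha_l)$ with $l\le j$.*

The number of intervals is not restricted in $\mathcal I(M,K,r)$, and neither are the ratios of their lengths.

## 3. Tightest Bound for a Given Number of Arcs

The worst effect of an arc will be described by the vectors $h^m\in\mathbb R^m$ with entries $h^m_l=H_m-H_{l-1}-1$. These entries decrease in $l$, and

$$
\sum_{l=1}^kh^m_l=k(H_m-H_k),\qquad \frac1m-1\le h^m_l\le\ln\frac ml . \tag{3.1}
$$

In particular, they sum to zero.

**Definition 3.1 (Harmonic Move).** *Let $J$ be an ordered tuple of $m$ distinct indices, where $1\le m\le r$. The harmonic move $B_J:\mathbb R^M\to\mathbb R^M$ replaces the entry at the $l$-th index of $J$ by $\phi(J)/m+h^m_l$ and keeps the entries outside $J$.*

Thus $B_J\phi=P_J\phi+h_J$, where the symmetric matrix $P_J$ averages the entries in $J$, and $h_J$ is $h^m$ placed on $J$. For $m=1$, the move is the identity.

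**Theorem 3.2 (Exact Worst Case and Optimality of SUR).** *Let $\Psi:\mathbb R^M\to\mathbb R$ be convex and symmetric, and put*

$$
\Theta_\Psi=\max_{J_1,\dots,J_K}\Psi\big(B_{J_K}\circ\dots\circ B_{J_1}(0)\big), \tag{3.2}
$$

*where the tuples have length at most $r$.*

1. *On every instance in $\mathcal I(M,K,r)$, SUR satisfies $\Psi(\phi_j)\le\Theta_\Psi$ for all $j$.*
2. *For every causal rule there is an instance in $\mathcal I(M,K,r)$, on the equidistant grid with $Kr^2$ intervals, for which $\max_j\Psi(\phi_j)\ge\Theta_\Psi$.*
3. *If only instances with $F_j=\operatorname{supp}\alpha_j$ are allowed, part 2 holds up to an arbitrarily small loss.*

The proof has three steps. We first show that the result of SUR on an arc is majorized by the result of a single harmonic move. We then show that any causal rule can be forced, within one arc, to do at least as badly as any given harmonic move. Dynamic programming over the arcs joins the two statements.

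**Lemma 3.3 (One Arc Is Dominated by One Move).** *Suppose SUR leads from $\phi$ to $\psi$ in finitely many steps that have the same admissible set $F$, with $|F|\le r$. Then $\psi\prec B_J\phi$ for some tuple $J$ of indices in $F$.*

*Proof.* Entries outside $F$ do not change, so we restrict all vectors to $F$. Their total $s_{|F|}$ is constant. Put

$$
a_k(\chi)=\frac{s_k(\chi)}k+H_k .
$$

Such shifted averages are familiar from the analysis of cup games, cf. [6]. We claim that every step $\chi\to\chi'$ satisfies

$$
s_k(\chi')>s_k(\chi)\quad\Longrightarrow\quad a_1(\chi')\le a_2(\chi')\le\dots\le a_{k+1}(\chi'). \tag{3.3}
$$

Let $S$ index $k$ largest entries of $\chi'$, and let $i$ be the selected mode. Since $\chi'(S)>\chi(S)$, equation (2.1) gives $i\notin S$. Hence at least $k+1$ entries of $\chi'$ are at least $\chi'_i$. By the selection rule, no entry exceeds $\chi'_i+1$. The $k+1$ largest entries $z_1\ge\dots\ge z_{k+1}$ of $\chi'$ therefore differ by at most one. For $l\le k$ we obtain

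$$
a_{l+1}(\chi')-a_l(\chi')=\frac{z_{l+1}-s_l(\chi')/l+1}{l+1}\ge0,
$$

which proves (3.3).

If no $s_k$ ever exceeds its initial value $s_k(\phi)$, then $\psi\prec\phi$ and a tuple of length one suffices. Otherwise, let $m-1$ be the largest $k$ for which this happens at some time. Then $m\le|F|$, and every deviation $\chi$ in the run satisfies

$$
s_k(\chi)\le s_k(\phi)\qquad\text{for } k\ge m. \tag{3.4}
$$

In particular, $a_m(\chi)\le A:=a_m(\phi)$ throughout. Some step increases $s_{m-1}$. By (3.3), immediately after this step we have

$$
a_k\le A\qquad\text{for all } k\le m. \tag{3.5}
$$

Property (3.5) survives every later step $\chi\to\chi'$, by downward induction on $k$. It holds for $k=m$ by (3.4). For $k<m$, either $a_k(\chi')\le a_k(\chi)\le A$, or (3.3) gives $a_k(\chi')\le a_{k+1}(\chi')\le A$.

Let $J$ index $m$ largest entries of $\phi$. For $k\le m$, relations (3.5) and (3.1) yield

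$$
s_k(\psi)\le k\Big(\frac{\phi(J)}m+H_m-H_k\Big)\le s_k(B_J\phi).
$$

For $k\ge m$, choose a set of $k$ largest entries of $\phi$ that contains $J$. The move preserves the sum over this set. Hence (3.4) gives $s_k(\psi)\le s_k(\phi)\le s_k(B_J\phi)$. The totals agree, so $\psi\prec B_J\phi$. □

**Lemma 3.4 (Every Move Can Be Forced).** *Let the current deviation be $\phi$, and let $J$ have length $m$. On at most $m(m-1)/2$ intervals with $d_j=1$ and $F_j=J$, the vectors $\alpha_j$ can be chosen adaptively so that any sequence of admissible selections ends at a deviation $\psi\succ B_J\phi$.*

*Proof.* We construct sets $J=S_m\supset\dots\supset S_1$ with $|S_k|=k$. Suppose $S_k$ has been chosen, $k\ge2$. Let $\chi$ be the current deviation and $a=\chi(S_k)/k$.

For $i\in S_k$, let $p_i\in[0,1)$ be the fractional part of $a+1/k-\chi_i$. Put $p_i=0$ for all other $i$. The numbers $a+1/k-\chi_i$ sum to one over $S_k$, so $n=\sum_ip_i$ is an integer between $0$ and $k-1$. Present $\alpha_j=p/n$ on the next $n$ intervals. Nothing is presented if $n=0$.

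Afterwards, every entry in $S_k$ is congruent to $a+1/k$ modulo one. These entries sum to $ka+z$, where $z\ge0$ counts the selections made outside $S_k$. Obtain $S_{k-1}$ by deleting a smallest entry.

- If $z\ge1$, the mean on $S_k$ is at least $a+1/k$, and so is the mean on $S_{k-1}$.
- If $z=0$, the smallest entry is less than $a+1/k$, hence at most $a+1/k-1$. The remaining entries sum to at least $(k-1)(a+1/k)$.

By induction, the sum on $S_k$ is at least $k(\phi(J)/m+H_m-H_k)$ at the time $S_k$ is chosen. All later $\alpha_j$ are supported in $S_k$, so this sum never decreases. The sum on $J$ and the entries outside $J$ stay fixed. The claim follows from (3.1). □

*Proof of Theorem 3.2.* Define

$$
V_0=\Psi,\qquad V_{q+1}(\phi)=\max_JV_q(B_J\phi).
$$

Then $\Theta_\Psi=V_K(0)$, and $V_q\le V_{q+1}$ because the identity is a move. The moves are affine, and their family is invariant under relabeling of the modes. By induction, every $V_q$ is convex and symmetric. Consequently,

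$$
\psi\prec B_J\phi\quad\Longrightarrow\quad V_q(\psi)\le V_{q+1}(\phi). \tag{3.6}
$$

For part 1, truncate the instance after interval $j$, leaving $K'\le K$ arcs. Apply Lemma 3.3 and (3.6) to each arc. This gives $\Psi(\phi_j)\le V_{K'}(0)\le V_K(0)$.

For part 2, proceed for $q=K,\dots,1$ as follows. At the current deviation $\phi$, choose $J$ with $V_{q-1}(B_J\phi)=V_q(\phi)$ and apply Lemma 3.4. The new deviation $\psi$ satisfies $V_{q-1}(\psi)\ge V_q(\phi)$. After $K$ stages we have reached $\Psi\ge V_K(0)$. Fill the unused intervals with any data that have the last $J$ as admissible set. As the rule is deterministic and causal, this procedure defines a fixed instance with the required property.

For part 3, present instead of $\alpha_j$ its mixture with the uniform distribution on $F_j$, the latter having weight $\epsilon>0$. Run the same strategy on the deviations computed from the unperturbed $\alpha_j$ and the actual selections. The true deviations differ from these by at most $\epsilon Kr^2$ in each entry. All deviations lie in a fixed compact set, on which $\Psi$ is uniformly continuous. □

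We write $\theta(M,K,r)$ for $\Theta_\Psi$ with $\Psi=\|\cdot\|_\infty$. Thus $\theta(M,K,r)\bar\Delta$ is the smallest valid bound on (1.1) in the class $\mathcal I(M,K,r)$, both for SUR and for causal rules in general.

*Remark 3.5.* From (3.1) we read off $\theta(M,1,r)=H_r-1$. For $r=M$ this is [7, Thm. 7.1].

A single change of the admissible set can already increase the constant. For $M=r=3$, one move produces $0$, $(\frac12,0,-\frac12)$, or $(\frac56,-\frac16,-\frac23)$, up to order. The worst second move acts on the last two entries of the third vector and produces $(\frac56,\frac1{12},-\frac{11}{12})$. Hence $\theta(3,1,3)=\frac56$ and $\theta(3,2,3)=\frac{11}{12}$.

## 4. Size of the Tightest Bound

We now estimate (3.2) for the maximum norm. Put

$$
\rho=\min\{r,\,MK^{-1/3}\},\qquad \Lambda=\ln(e+\rho),\qquad E=\min\{K-1,\ K^{1/3}\Lambda^{2/3},\ M\}.
$$

**Theorem 4.1 (Cost of Changing the Admissible Set).** *For all $K\ge1$ and $2\le r\le M$,*

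$$
\max\{0,\ 10^{-4}E-1\}\ \le\ \theta(M,K,r)-(H_r-1)\ \le\ 78E. \tag{4.1}
$$

*Moreover,*

$$
\theta(M,K,r)\le H_{\min\{M,Kr\}}-1+(K-1), \tag{4.2}
$$

$$
\theta(M,K,r)\le4\Lambda+74K^{1/3}\Lambda^{2/3}. \tag{4.3}
$$

The numerical constants are not optimized. We prove the upper bounds in this section, after three lemmata, and the lower bound in Section 5. We abbreviate $\theta=\theta(M,K,r)$.

**Lemma 4.2 (Few Arcs).** *Inequality (4.2) holds.*

*Proof.* Any $K$ moves involve at most $M'=\min\{M,Kr\}$ indices, and we restrict all vectors to $M'$ indices that include these. Say that $\phi$ has level $A$ if

$$
\phi(S)\le|S|\,(A-H_{|S|})\qquad\text{for all } S. \tag{4.4}
$$

The zero vector has level $H_{M'}$.

Let $\phi$ have level $A$, and let $J$ have length $m$. Since $\phi(J)/m\le A-H_m$, relation (3.1) shows that $B_J\phi$ satisfies (4.4) for $S\subseteq J$. It also does so for $S$ disjoint from $J$. A general set of size $k$ splits into two such parts. If their sizes $k_1,k_2$ are positive, then

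$$
kH_k-k_1H_{k_1}-k_2H_{k_2}\le k_1\ln\frac k{k_1}+k_2\ln\frac k{k_2}\le k\ln2 .
$$

Hence $B_J\phi$ has level $A+\ln2$. Singletons are never split, so the last move costs nothing for them. After $K$ moves, every entry is therefore at most $H_{M'}-1+(K-1)\ln2$.

By (3.1), a move lowers the smallest entry by at most $1-1/r$. Every entry is thus at least $-K(1-1/r)$. Since $1-1/r\le H_r-1\le H_{M'}-1$, inequality (4.2) follows. □

Let $\sigma_k$ denote $\Theta_\Psi$ for $\Psi=s_k$. Deviations sum to zero, so $\sigma_0=\sigma_M=0$, $\sigma_k\ge0$, and $\theta=\max\{\sigma_1,\sigma_{M-1}\}$. The next lemma is a form of a known argument on sums of largest entries, cf. [7, Sec. 8] and [3, Lemma 3.4].

**Lemma 4.3 (From One Entry to an Average).** *For $1\le k\le M$,*

$$
\theta\le\frac{\max\{\sigma_k,\sigma_{M-k}\}}k+\frac{k-1}2 .
$$

*In particular, $\theta\le(M-1)/2$.*

*Proof.* Let $|S|=k$ with $1\le k<M$. Consider a run of SUR on an instance in $\mathcal I(M,K,r)$, and a step that strictly increases the sum over $S$. The selected mode $i$ lies outside $S$, and some $l\in S$ is admissible. The new deviation $\phi$ satisfies $\phi_l\le\phi_i+1$. Hence

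$$
2\phi(S)=\phi(S\setminus\{l\})+\phi(S\cup\{i\})+\phi_l-\phi_i\le\sigma_{k-1}+\sigma_{k+1}+1 .
$$

The bound on $2\phi(S)$ also holds initially, so it holds at all times. Theorem 3.2 gives $2\sigma_k\le\sigma_{k-1}+\sigma_{k+1}+1$.

The sequences $\sigma_k+k^2/2$ and $\sigma_{M-k}+k^2/2$ are therefore convex in $k$, and they vanish at $k=0$. Their values at $1$ are at most $1/k$ times their values at $k$. This is the claim. □

To bound an average of $k$ entries, we transport the averaging weights backward through the moves. Each move then acts on the weights by $P_J$ alone, and we charge its contribution to two increasing potentials.

Fix $1\le k\le M$, and put $n_0=\min\{M,kr\}$, $u=1/n_0$, and $g(l)=H_{\min\{l,n_0\}}$. For a probability vector $y\in\mathbb R^M$, define

$$
\mathcal S(y)=-\sum_i(y_i+u)\ln(y_i+u),\qquad \mathcal R(y)=\min_\pi\sum_ig(\pi(i))\,y_i .
$$

Here $\pi$ ranges over the permutations of $[M]$. Any $\pi$ that ranks the entries in non-increasing order attains the minimum.

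**Lemma 4.4 (Contribution of One Move).** *Let $y$ be a probability vector and $J$ a tuple of length $m\le r$. The increments $\delta_S=\mathcal S(P_Jy)-\mathcal S(y)$ and $\delta_R=\mathcal R(P_Jy)-\mathcal R(y)$ are nonnegative, and*

$$
|\langle y,h_J\rangle|\le4\delta_S+21(\delta_S\delta_R)^{1/3}+46(\delta_S/k)^{1/2}.
$$

*Proof.* Let $\mathbb E$ denote the average over $i\in J$, and write $h=h_J$. Put

$$
\mu=\mathbb Ey,\qquad p=m(\mu+u),\qquad X_i=\frac{y_i-\mu}{\mu+u}>-1 .
$$

Let $\eta(x)=(1+x)\ln(1+x)-x\ge0$. Since $\mathbb EX=\mathbb Eh=0$, we have

$$
\langle y,h\rangle=p\,\mathbb E[Xh],\qquad \delta_S=p\,\mathbb E\eta(X)\ge0. \tag{4.5}
$$

*Two estimates in terms of $\delta_S$.* Let $x>-1$ and $z\in\mathbb R$. Suppose first that $x\ge e^{|z|/2}$. Then

$$
|xz|\le2x\ln(1+x)\le4\eta(x),
$$

where the second inequality is equivalent to $\ln(1+x)\ge2x/(2+x)$. Suppose next that $x<e^{|z|/2}$. Then $\eta''(\xi)=1/(1+\xi)\ge e^{-|z|/2}/2$ between $0$ and $x$, so

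$$
x^2\le4e^{|z|/2}\eta(x).
$$

In this case, $|xz|$ is bounded both by $\big(4|x|\cdot\eta(x)\cdot|z|^3e^{|z|/2}\big)^{1/3}$ and by $2\big(\eta(x)\cdot z^2e^{|z|/2}\big)^{1/2}$.

By (3.1), $|h^m_l|\le1+\ln(m/l)$. Comparison of the sum with an integral gives, for $\nu=2,3$,

$$
\mathbb E\big[|h|^\nu e^{|h|/2}\big]\le\sqrt e\int_0^1\Big(1+\ln\frac1t\Big)^3t^{-1/2}\,dt=158\sqrt e<261 .
$$

Using (4.5) and Hölder's inequality, we obtain

$$
|\langle y,h\rangle|\le4\delta_S+\big(1044\,p^2\,\mathbb E|X|\;\delta_S\big)^{1/3}, \tag{4.6}
$$

$$
|\langle y,h\rangle|\le4\delta_S+2\,(261\,p\,\delta_S)^{1/2}. \tag{4.7}
$$

*A lower bound on $\delta_R$.* Let $n=m+|\{i\notin J:y_i>\mu\}|$. The vector $P_Jy$ has at least $n$ entries of size at least $\mu$, so $n\mu\le1$. Rank its entries in non-increasing order, giving $J$ the ranks $n-m+1,\dots,n$ in order of non-increasing $y_i$.

Let $Y_l$ be the sum of the $l$ largest values $y_i-\mu$ with $i\in J$. Our ranking is optimal for $\mathcal R(P_Jy)$ and feasible for $\mathcal R(y)$. Summation by parts therefore gives

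$$
\delta_R\ge\sum_{l=1}^{m-1}\big(g(n-m+l+1)-g(n-m+l)\big)Y_l\ge0. \tag{4.8}
$$

The sequence $Y_l$ is concave, vanishes at $l=0$ and $l=m$, and has maximum $\frac12p\,\mathbb E|X|$. Comparing its graph with the inscribed triangle shows that $\sum_lY_l\ge\frac14mp\,\mathbb E|X|$.

*Conclusion.* Suppose $n\le n_0$. Then the increments of $g$ in (4.8) are at least $1/n$. Also $n(\mu+u)\le2$, so $m/n\ge p/2$. Hence $\delta_R\ge p^2\,\mathbb E|X|/8$. The claim follows from (4.6), because $8\cdot1044<21^3$.

Suppose $n>n_0$. Then $n_0<M$, so $n_0=kr$. Moreover, $\mu\le1/n<u$, which gives $p\le2ru=2/k$. The claim follows from (4.7), because $2\sqrt{522}<46$. □

*Proof of the upper bounds in Theorem 4.1.* We first prove (4.3). If $K>M^3$, it follows from $\theta\le(M-1)/2$. Otherwise, take $k=\lceil K^{1/3}\rceil\le M$, so that $1\le n_0/k\le\rho$.

Let $\phi=B_{J_K}\circ\dots\circ B_{J_1}(0)$. Let $y^K$ be the uniform distribution on any $k$ indices, and put $y^{q-1}=P_{J_q}y^q$. Since the matrices $P_J$ are symmetric,

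$$
\langle y^K,\phi\rangle=\sum_{q=1}^K\langle y^q,h_{J_q}\rangle .
$$

Every $y^q$ is a probability vector with entries in $[0,1/k]$. On this range,

$$
x(1+\ln u)\le(x+u)\ln(x+u)-u\ln u\le x\big(1+\ln(u+1/k)\big).
$$

Summing over the entries yields

$$
\mathcal S(y^0)-\mathcal S(y^K)\le\ln(1+n_0/k)\le\Lambda .
$$

Furthermore, $\mathcal R(y^0)\le H_{n_0}$ and $\mathcal R(y^K)=\frac1k\sum_{l\le k}H_l\ge H_k-1$. Hence

$$
\mathcal R(y^0)-\mathcal R(y^K)\le1+\ln(n_0/k)\le2\Lambda .
$$

Sum the estimate of Lemma 4.4 over the $K$ moves and apply Hölder's inequality. As $\Lambda\ge1$, this gives

$$
|\langle y^K,\phi\rangle|\le4\Lambda+21(2K\Lambda^2)^{1/3}+46(K\Lambda/k)^{1/2}\le4\Lambda+73K^{1/3}\Lambda^{2/3}.
$$

The right-hand side bounds both $\sigma_k/k$ and $\sigma_{M-k}/k$. Lemma 4.3 now proves (4.3).

For the upper bound in (4.1), we distinguish the three values that $E$ can take.

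- If $E=K-1$, use (4.2) and $H_{Kr}-H_r\le\ln K\le K-1$.
- If $E=M$, use $\theta\le(M-1)/2$.
- If $E=K^{1/3}\Lambda^{2/3}$, then $E<K$. This implies $\Lambda<K$ and hence $\Lambda\le E$. Now (4.3) gives $\theta\le78E$. □

*Remark 4.5.* For bounded $r$, we obtain $\theta=O(\min\{K^{1/3},M\})$. Since an instance with $N$ intervals has at most $N$ arcs, the case $r=2$ contains the order of the bound in [3, Thm. 1.1]. The present estimate also allows each admissible set to be used on arbitrarily many consecutive intervals, with arbitrary fractional data.

## 5. A Matching Lower Bound

By Theorem 3.2, it suffices to exhibit suitable harmonic moves. We adapt the staged construction of [8, Sec. 3.1]. Within each stage we use a chip-firing process of the kind studied in [1, 2].

Let $V_q$ be the functions from Section 3 for $\Psi=\|\cdot\|_\infty$. Call $\chi$ *reachable from $\phi$ with $n$ moves* if $V_q(\chi)\le V_{q+n}(\phi)$ for all $q\ge0$. Numbers of moves add under composition. Any $\chi\prec\phi$ is reachable with no move. By (3.6), any $\chi\prec B_J\phi$ is reachable with one.

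**Lemma 5.1 (Raising Half of a Set).** *Let $w,b$ be positive integers with $2b\le r$, and let $\phi$ have the common value $a$ on $8wb$ indices. Then a vector with a common value of at least $a+w$ on $4wb$ of these indices is reachable with $256w^3$ moves.*

*Proof.* The partial sums of $h^{2b}$ are concave, vanish at both ends, and equal $b(H_{2b}-H_b)\ge b/2$ in the middle. Thus $h^{2b}$ majorizes the vector with $b$ entries $\frac12$ and $b$ entries $-\frac12$.

Divide the indices into $n=8w$ blocks of size $b$. As long as two blocks have the same value, raise one by $\frac12$ and lower the other by $\frac12$. By the first paragraph, each such operation costs one move.

The block values stay in $a+\frac12\mathbb Z$ and have mean $a$. Consecutive distinct values differ by at most one, because an operation at $x$ occupies both $x-\frac12$ and $x+\frac12$. The values therefore lie in an interval of length less than $n$. The sum of their squared distances from their mean $a$ is then at most $n^3/4$. Each operation increases this sum by $\frac12$, so the process stops after at most $n^3/2=256w^3$ operations.

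At the end, all block values are distinct. The mean of the upper half exceeds that of the lower half by at least $n/4$, so it is at least $a+n/8=a+w$. Replacing the upper half by its mean costs no move. □

*Proof of the lower bound in Theorem 4.1.* A single move gives $\theta\ge H_r-1$. This settles the cases $K<512$ and $M<8$, in which $E<512$. In the remaining case, put

$$
L=\max\Big\{1,\ \Big\lfloor\min\Big\{\log_2\rho,\ \frac K{512}\Big\}\Big\rfloor\Big\},\qquad
w=\Big\lfloor\frac18\min\big\{(K/L)^{1/3},\,M\big\}\Big\rfloor .
$$

Then $w\ge1$ and $256w^3L\le K/2\le K-1$. We also have

$$
2^L\le\min\{r,\ M/(4w)\}.
$$

For $L=1$, this follows from $r\ge2$ and $8w\le M$. For $L\ge2$, it follows from $2^L\le\rho$ and $4w\le K^{1/3}$.

Let $b=\lfloor2^{-L}\min\{r,M/(4w)\}\rfloor\ge1$. Starting from zero, apply Lemma 5.1 with block sizes $2^{L-1}b,\dots,2b,b$. With at most $K-1$ moves, we reach a common value of at least $wL$ on $4wb$ indices.

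Apply a last move to $m=\min\{r,4wb\}$ of them. Since $4wb\ge2^{-L-1}\min\{4wr,M\}\ge2^{-L-1}r$, we have $H_r-H_m\le(L+1)\ln2$. Therefore

$$
\theta\ge wL+H_m-1\ge H_r-1+0.3\,wL-1 .
$$

Finally, $\max\{1,\log_2\rho\}\ge\Lambda/2$, so $L\ge\min\{\Lambda,K\}/1024$. It follows that

$$
wL\ge\frac1{16}\min\{K^{1/3}L^{2/3},M\}\ge\frac E{16\cdot1024^{2/3}}\ge\frac E{2000}.
$$

This proves the lower bound in (4.1). □

## 6. Consequences for the Control Problem

We give two ways to bound the number of arcs independently of the grid. The first concerns the rule SUR-SOS-VC of [7] without modification.

**Corollary 6.1 (Finitely Many Changes of the Support).** *Suppose that $n$ points divide $[0,T]$ into intervals on each of which $\operatorname{supp}\alpha(t)$ is almost everywhere constant. On every grid, SUR with $F_j=\operatorname{supp}\alpha_j$ satisfies*

$$
\sup_t\Big\|\int_0^t(\alpha-\omega)\,ds\Big\|_\infty\le\theta(M,2n+1,M)\,\bar\Delta\le(H_M-1+2n)\,\bar\Delta .
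$$

*Proof.* At most $n$ grid intervals contain one of the points in their interior. The other intervals form at most $n+1$ runs with constant $F_j$. Hence there are at most $2n+1$ arcs. Apply Theorem 3.2 and (4.2). □

The second way needs no assumption on the support of $\alpha$. As in [7, Def. 5.2], we accept a constraint violation of at most $\varepsilon$ along the relaxed trajectory. We use this tolerance to hold the admissible set fixed for a positive length of time.

Let $(x,\alpha)$ be feasible for the relaxation of (MIOCP), and let $c_i(t)$ be the smallest component of $C_i(x(t))$. Given $\varepsilon>0$, uniform continuity provides $\delta>0$ with

$$
|c_i(t)-c_i(s)|\le\varepsilon/2\qquad\text{for all } i \text{ and all } |t-s|\le\delta. \tag{6.1}
$$

Take a grid with $\bar\Delta\le\delta/2$. Group its intervals from left to right into maximal blocks of total length at most $\delta$. On every interval of a block that starts at time $s$, put

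$$
F_j=\{i:\ c_i(s)\ge-\varepsilon/2\}. \tag{6.2}
$$

**Theorem 6.2 (Logarithmic Bound at a Fixed Tolerance).** *Let $(x,\alpha)$ be feasible for the relaxation, let $\varepsilon,\delta$ satisfy (6.1), and let $\bar\Delta\le\delta/2$. Put $K=\lceil2T/\delta\rceil$. Then SUR with the sets (6.2) produces a control $\omega$ with $\omega_i(t)C_i(x(t))\ge-\varepsilon$ componentwise, for all $i$ and almost all $t$, and*

$$
\sup_t\Big\|\int_0^t(\alpha-\omega)\,ds\Big\|_\infty\le\Big(H_M-1+\min\big\{K-1,\ 78K^{1/3}\ln^{2/3}(e+M)\big\}\Big)\bar\Delta .
$$

*Proof.* Consider a block that starts at $s$. If $\alpha_i$ has positive integral over it, relaxed feasibility gives $c_i(t)\ge0$ at some time $t$ in the block. By (6.1), $c_i(s)\ge-\varepsilon/2$. Thus the sets (6.2) contain the supports of the vectors $\alpha_j$, as required in Section 2.

Every mode in (6.2) satisfies $c_i\ge-\varepsilon$ throughout the block, again by (6.1). This proves the feasibility statement.

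Each block except the last is longer than $\delta-\bar\Delta\ge\delta/2$. There are therefore at most $K$ blocks, and hence at most $K$ arcs. The estimate follows from Theorems 3.2 and 4.1 with $r=M$. □

*Remark 6.3.* If the functions $c_i$ share a Lipschitz constant $L_c>0$, one may take $K=\lceil4L_cT/\varepsilon\rceil$, which is independent of $M$ and of the grid. Given $\delta$, the sets (6.2) require no future values of $x$ or $\alpha$.

The theorem does not contradict the linear lower bound of [7, Sec. 8], because its admissible sets can be larger than the supports of the $\alpha_j$. In exchange, $\varepsilon$ is a fixed parameter and does not decrease automatically under grid refinement. The additional violation along the trajectory generated by $\omega$ is controlled through (1.1) by the perturbation estimates of [7, 14], under their assumptions.

## 7. Summary and Outlook

We have identified the worst case of sum-up rounding for any number of modes, any number of arcs, and any limit on the size of the admissible sets. It is the finite maximum (3.2), and it is also the best guarantee available to a deterministic causal rule. In the maximum norm, the excess over $H_r-1$ grows first linearly in $K$, then like a cube root with a logarithmic factor, and saturates at order $M$. This description is accurate up to absolute factors and an additive constant. At a fixed feasibility tolerance, constraints add at most a grid-independent constant to the unconstrained bound $H_M-1$.

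The leading constants in these regimes remain open. It is also open whether (3.2) can be evaluated for the maximum norm in time polynomial in $M$ and $K$.
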